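# Lane Formation in Crowd Motion Games: A Potential Game Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a crowd motion game on a large two-dimensional torus in which half of the players wish to walk right and half wish to walk left. The players have independent Brownian noises, quadratic control costs, and a smooth finite-range aversion of order one that does not distinguish the two groups. We prove that, from an evenly mixed start, the unique open-loop Nash equilibrium separates the groups into lanes.

The results concern time averages over a long horizon $T$ not exceeding the side of the torus. At every density, the lanes have width at least of order $T^{1/2}$. At regular densities, which include the density associated with almost every positive chemical potential, the width is of exact order $T^{2/3}$ and the length is at least of order $T$. At these densities, the minimal potential exceeds $T$ times the ergodic cost of a one-way crowd by an amount of exact order $T^{1/3}$ per player. The proof rests on a surface tension inequality for the underlying many-body Schrödinger operator, valid at every density.

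## 1. Introduction

**Motivating example and lane formation.** Two streams of pedestrians walking in opposite directions tend to sort themselves into lanes. We ask whether this follows from individual rationality alone. Player $i\in[N]$ moves according to
$$
dX_{i,t}=u_{i,t}\,dt+dW_{i,t},\qquad X_{i,0}=x_i^0, \tag{1.1}
$$
and minimizes
$$
J_i(\boldsymbol u)=\mathbb E\int_0^T\Big(\tfrac12|u_{i,t}-b_i|^2+\sum_{j\ne i}K(X_{i,t}-X_{j,t})\Big)dt . \tag{1.2}
$$
Here $b_i=\pm we_1$ is her preferred velocity and $K\ge0$ describes her personal space. This is a periodic version of the crowd aversion game of Guo, Li and Zhang [10], with interaction weights of order one. They show that symmetric games of this kind are potential games, and compute emergent trajectories numerically for four players.

Lanes have been observed in simulations of social force models [12], of mean field games [18], and of anticipating agents [22]. They have also been analyzed in continuum and kinetic models [2, 3]. We know of no proof that they appear in a Nash equilibrium of a finite-player game, nor of a determination of their width.

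The available limit theories treat weak interactions [1, 11] or moderate interactions [8]. These cannot detect lanes in (1.1)–(1.2). In the mean field version, a uniform mixture presents each player with a constant interaction cost, so $u_i=b_i$ is an equilibrium and the groups stay mixed. The importance of strong local interactions is stressed in [7, 15], where the resulting patterns are studied numerically.

**Our approach and our work.** We work at fixed density, with estimates uniform in the number of players.

- We prove a *surface tension inequality*: in counterflow, each unit of interface between the groups has a definite cost (Theorem 3.1). No smallness of the density or of $K$ is needed. The key observation is that a cheap counterflow must be an approximate ground state of two different Hamiltonians. A quantitative, local form of the Hohenberg–Kohn argument [14] rules this out wherever the groups meet.
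- We deduce that the excess potential is at least $cT^{1/3}$ per player, and that it controls the geometry of the equilibrium (Section 4). The interpolation between interface length and transport follows ideas of Choksi, Kohn and Otto [5, 17].
- We construct lanes that coarsen like $t^{2/3}$ (Section 5). Their excess is $O(T^{1/3})$ per player at regular densities and $O(T^{1/2})$ at all densities. The exponents are those of Kohn–Müller branching [16]. The geometry is different, because each group can move only through its own lanes. We meet this constraint with a tetrahedral distance function, related to Cellina's pyramids [4].

The link between quadratic control and Schrödinger operators is classical; see [9] and, for mean field games, [24].

**Notation.** The constants $c,C>0$ depend only on $K,\rho,w,A_0$ below and on any indicated parameters. We write $f\asymp g$ if $cg\le f\le Cg$. On a torus, $|\cdot|$ is the distance to the origin and $K$ is periodized. The symbol $\mathcal W_2$ denotes the quadratic Wasserstein distance between measures of equal mass, without normalization. Operator inequalities are meant as quadratic forms.

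## 2. Counterflow Games and Their Nash Equilibria

This section formulates the game, identifies its equilibrium and states the main theorem.

### 2.1. Mathematical setup

Fix a density $\rho>0$ and a speed $w>0$. For a large integer $L$, let $\mathbb T=(\mathbb R/L\mathbb Z)^2$, $n=\lfloor\rho L^2/2\rfloor$ and $N=2n$. The unit squares of $\mathbb T$ are called *cells* and are indexed by their corners in $\Lambda=(\mathbb Z/L\mathbb Z)^2$.

Split the players into groups $I^\pm$ of size $n$. For $i\in I^\pm$, set $s_i=\pm1$ and $b_i=s_iwe_1$, and write $b=(b_i)_{i\in[N]}$. The $W_i$ are independent planar Brownian motions. Controls are square integrable and progressively measurable for their joint filtration. A Nash equilibrium (NE) is a profile from which no player can lower (1.2) by changing her own control process.

**(H.1)** $K\in C^\infty(\mathbb R^2)$ is radial and nonnegative, $K(0)>0$, and $K(z)=0$ for $|z|\ge1$.

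**(H.2)** Each cell contains at most $A_0$ initial positions, and for both signs,
$$
\mathcal W_2^2\Big(\sum_{i\in I^\pm}\delta_{x_i^0},\ nL^{-2}dy\Big)\le A_0N .
$$

For example, (H.2) holds if $\mathbb T$ is divided into $n$ pieces of equal area and bounded diameter, each containing one player of each group.

For a configuration $x$ of $k$ points, define
$$
U(x)=\sum_{i<j}K(x_i-x_j),\qquad Q(x)=\#\{(i,j):|x_i-x_j|\le1\},
$$
where $i=j$ is allowed in $Q$. The number $Q$ is comparable to the sum of the squared occupation numbers of any grid of fixed mesh. Hence there are at most $C_RQ$ pairs within distance $R$, and
$$
k\le Q\le C(k+U),\qquad \mathbb E\,U(x+W_t)\le CQ(x)\quad(t\ge0). \tag{2.1}
$$
The upper bound on $Q$ uses $K(0)>0$. The last bound is Young's convolution inequality for the occupation numbers.

### 2.2. The NE and the potential function

The game has the potential function
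$$
\Phi(\boldsymbol u)=\mathbb E\int_0^T\big(\tfrac12|\boldsymbol u_t-b|^2+U(X_t)\big)dt .
$$
Let $V(t,x)=-\log\mathbb E\exp\big(-\int_0^{T-t}U(x+bs+W_s)ds\big)$. This function is smooth, is invariant under permutations within the groups, and solves
$$
\partial_tV+b\cdot\nabla V+\tfrac12\Delta V-\tfrac12|\nabla V|^2+U=0,\qquad V(T,\cdot)=0. \tag{2.2}
$$

**Proposition 2.1.** *Suppose (H.1) holds. The game has exactly one NE, namely $\boldsymbol u_t=b-\nabla V(t,X_t)$. It minimizes $\Phi$, and $\min\Phi=V(0,x^0)$.*

*Proof.* For any profile, put $\delta_t=\boldsymbol u_t-b+\nabla V(t,X_t)$. Itô's formula gives $\Phi(\boldsymbol u)=V(0,x^0)+\frac12\mathbb E\int_0^T|\delta_t|^2dt$. So the stated feedback minimizes $\Phi$ and is an NE.

For uniqueness we use the decoupling argument of [19]. At any NE, the first-order conditions give $\boldsymbol u_t-b=-\mathbb E[\int_t^T\nabla U(X_s)ds\mid\mathcal F_t]$. By (2.2), the drift of $\nabla V(t,X_t)$ is $\nabla^2V\,\delta_t-\nabla U$. Thus $\delta_t=-\mathbb E[\int_t^T\nabla^2V\,\delta_s\,ds\mid\mathcal F_t]$, and Gronwall's inequality gives $\delta=0$. ∎

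For a probability density $P$ of finitely many points, define
$$
\mathcal E(P)=\int\tfrac12|\nabla\sqrt P|^2+UP .
$$
This functional is convex. The gradient term in a given variable does not increase when other variables are integrated out.

Let $E_N$ be the minimum of $\mathcal E$ on $\mathbb T^N$. It is the lowest eigenvalue of $H=-\frac12\Delta+U$, and is the ergodic value of the potential when all players prefer the same velocity. The *excess per player* is
$$
D=\frac{\min\Phi-TE_N}{N}.
$$

**Lemma 2.2.** *Suppose (H.1) holds. For large $L$, we have $cN\le E_N\le CN$.*

*Proof.* The uniform density gives the upper bound. For the lower bound, tile $\mathbb T$ by at most $N/2$ squares of side $\asymp1$ and impose Neumann conditions. Two particles in one square have energy at least some $c>0$. Since $K\ge0$, any $k$ particles in one square have energy at least $c\lfloor k/2\rfloor\ge c(k-1)/2$. Now sum over the squares. ∎

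### 2.3. Main result

We measure lanes in two ways. The first is the *interface size*
$$
\mathcal S(x)=\min_\sigma\Big(\operatorname{Per}(\sigma)+\#\{i:\sigma(x_i)\ne s_i\}\Big)\le N .
$$
Here $\sigma:\mathbb T\to\{\pm1\}$ is constant on cells, and $\operatorname{Per}(\sigma)$ counts the edges between cells of different colors.

The second is an *overlap*. For $1\le\ell\le L$, let $\nu^\pm_\ell(y)=\ell^{-2}\#\{i\in I^\pm:x_i\in y+[0,\ell)^2\}$ and
$$
O_{\ell,z}(x)=\frac1n\int_{\mathbb T}\min\{\nu_\ell^+(y),\nu_\ell^-(y+z)\}\,dy\in[0,1].
$$
It is near $1$ if the groups are mixed at resolution $\ell$. It is near $0$ if a typical right-walker sees few left-walkers at offset $z$. Along the NE, set
$$
\bar{\mathcal S}=\frac1{NT}\int_0^T\mathbb E\,\mathcal S(X_t)\,dt,\qquad \Omega(\ell,z)=\frac1T\int_0^T\mathbb E\,O_{\ell,z}(X_t)\,dt .
$$

The sharp upper bound needs a thermodynamic condition. A *block* in an axis-parallel rectangle $R\subset\mathbb R^2$ is a density $P$ of $k\ge0$ points with $\mathcal E(P)<\infty$, under which all points lie in $R$ at distance at least $\frac12$ from $\partial R$. The zero-temperature pressure (compare [23]) is
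$$
p(\mu)=\sup_{\text{blocks}}\frac{\mu k-\mathcal E(P)}{|R|}.
$$
Every block satisfies
$$
\mathcal E(P)\ge ck^2/|R|-Ck. \tag{2.3}
$$
So $p$ is convex, vanishes for $\mu\le0$, and satisfies $p(\mu)\le C(1+\mu^2)$. Independent points in a large square give $p(\mu)\ge c\mu^2$ for $\mu\ge0$. Hence $\rho\in\partial p(\mu)$ for some $\mu\ge0$, and
$$
\mathfrak e:=\sup_{\mu'}(\mu'\rho-p(\mu'))=\mu\rho-p(\mu).
$$

**Definition 2.3.** The density $\rho$ is *regular* if, for some $\mu$ and $C$,
$$
p(\mu')\le p(\mu)+\rho(\mu'-\mu)+C(\mu'-\mu)^2\qquad\text{for all }\mu'\in\mathbb R .
$$

Regularity means finite compressibility. Convex functions are twice differentiable almost everywhere, and $p$ grows at most quadratically. Therefore $p'(\mu)$ is a regular density for almost every chemical potential $\mu>0$.

**Theorem 2.4.** *Suppose (H.1) and (H.2) hold. There are $c,C,T_0>0$, depending only on $K,\rho,w,A_0$, such that the following holds whenever $L\ge T\ge T_0$, $1\le\ell\le L$ and $z\in\mathbb R^2$.*

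*(a) At every density, $cT^{1/3}\le D\le CT^{1/2}$, and*
$$
\frac c{\sqrt{TD}}\le\bar{\mathcal S}\le\frac{CD}T, \tag{2.4}
$$
$$
1-\frac{C\sqrt{TD}}\ell\le\Omega(\ell,z)\le C\sqrt{\frac DT}\Big(\sqrt{\ell+|z_2|}+\frac{|z_1|}\ell\Big). \tag{2.5}
$$

*(b) If $\rho$ is regular, then $D\asymp T^{1/3}$ and $\bar{\mathcal S}\asymp T^{-2/3}$, and*
$$
1-\frac{CT^{2/3}}\ell\le\Omega(\ell,z)\le C\Big(\frac{\ell+|z_2|}{T^{2/3}}\Big)^{1/2}+\frac{C|z_1|}{\ell\,T^{1/3}} .
$$

In case (b), the groups look mixed at resolutions much larger than $T^{2/3}$. At resolution $\ell=\varepsilon T^{2/3}$, the overlap is $O(\sqrt\varepsilon)$ for all offsets with $|z_2|\le\ell$ and $|z_1|\le\varepsilon^{3/2}T$. In this sense the lanes are parallel to the flow, have width of order $T^{2/3}$, and have length at least of order $T$. In the same sense, (a) gives width at least of order $T^{1/2}$ and length at least of order $T^{3/4}$.

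**Remark 2.5.** The idiosyncratic noise is essential. Without it, well-separated single files of alternating direction have zero cost and never coarsen.

Adding a common jump process to all states, or a common vector to all preferred velocities, only changes the frame of reference. The theorem thus also describes crossing streams whose relative velocity is horizontal. We do not treat idiosyncratic jumps or asymmetric weights, and we do not know whether regularity can be removed from (b).

## 3. Surface Tension Between the Two Streams

This section proves the following inequality. Throughout, (H.1) holds and $L$ is large.

**Theorem 3.1.** *There are $\kappa>0$, independent of $L$, and $f\in C^\infty(\mathbb T^N)$ such that*
$$
|f|\le N,\qquad|\nabla f|^2\le\kappa\mathcal S,\qquad H+b\cdot\nabla f-\kappa\mathcal S\ge E_N .
$$

It suffices to test the last inequality on the ground state of its left side. We therefore begin with estimates for ground states of small perturbations of $H$.

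### 3.1. Perturbed ground states

A *$\delta$-perturbation* is a bounded measurable function $Y$, defined for configurations of any subset of the players, with two properties. It is invariant under permutations within the groups, and it changes by at most $\delta$ when one player is removed.

Let $H'=H+Y$. Let $E'$ be its lowest eigenvalue and $\Psi$ its normalized positive ground state. Then $\Psi$ is $C^1$ and symmetric within the groups. Write $a=\nabla\log\Psi$, and write $\langle\cdot\rangle$ for expectation under $\Psi^2$. For Lipschitz $G$, integration by parts gives
$$
(G\Psi,(H'-E')G\Psi)=\tfrac12\langle|\nabla G|^2\rangle. \tag{3.1}
$$

Let $U_j=\sum_{l\ne j}K(x_j-x_l)$, and let $N_r(y)$ count the players in the open ball $B(y,r)$. The first inequality below is a particle removal bound in the spirit of [13].

**Lemma 3.2.** *There are $\delta,r_0>0$ such that, for every $\delta$-perturbation, every $j$ and $y$, and $r_0\le r\le L$,*
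$$
H'-E'\ge-\tfrac12\Delta_j+U_j-C,\qquad H'-E'\ge cr^2-CN_r(y).
$$

*Proof.* Let $E''$ be the ground state energy with player $j$ removed. Inserting her uniformly gives $E'\le E''+\rho\|K\|_{L^1}+\delta$. Also $H'\ge-\frac12\Delta_j+U_j+E''-\delta$. This proves the first inequality.

For the second, take any density $P$ and remove a uniformly chosen set of $k=\lceil\varepsilon r^2\rceil$ players. By Lemma 2.2, the mean energy of the remaining marginal is at most
$$
(1-k/N)\mathcal E(P)\le\mathcal E(P)-c_0k
$$
for some $c_0>0$. Reinsert the removed players independently, with a fixed smooth density rescaled to $B(y,r/4)$. The variational principle gives
$$
E'\le\mathcal E(P)+\int YP-c_0k+2\delta k+\frac{Ck}{r^2}\Big(1+k+\int N_r(y)P\Big).
$$
Choose $\varepsilon$ and $\delta$ small, and then $r_0$ large. ∎

We fix this $\delta$. All constants below are uniform over $\delta$-perturbations. Define the local counts
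$$
m^\pm(y)=\sum_{i\in I^\pm}e^{-|x_i-y|},\qquad m(y)=1+m^+(y)+m^-(y),
$$
and put $\mathcal K(y)=1+\sum_je^{-|x_j-y|}|a_j|^2$. As functions of $x\in\mathbb T^N$, both $\log m^\pm(y)$ and $\log m(y)$ are $1$-Lipschitz.

Encounters between the groups may be rare, so we need estimates that survive conditioning on them.

**Lemma 3.3.** *Let $F>0$ satisfy $|\nabla\log F|\le2$. For all $y$, all integers $q\ge0$ and all $r\ge0$,*
$$
\langle F\,m(y)^q\,\mathcal K(y)\rangle\le C_q\langle F\rangle,\qquad\langle F\,\mathbf 1_{\{N_r(y)=0\}}\rangle\le Ce^{-cr^2}\langle F\rangle .
$$

*Proof.* Write $m=m(y)$. Apply (3.1) and the first inequality of Lemma 3.2 with $G^2=Fm^qe^{-|x_j-y|}$, for which $|\nabla G|\le C_qG$. Summing over $j$ gives
$$
\Big\langle Fm^q\sum_je^{-|x_j-y|}(U_j+|a_j|^2)\Big\rangle\le C_q\langle Fm^{q+1}\rangle. \tag{3.2}
$$
Take a grid so fine that $K\ge c$ between any two points of one square. Cauchy–Schwarz over its squares yields $m^2\le C(m+\sum_je^{-|x_j-y|}U_j)$. Hence $\langle Fm^{q+2}\rangle\le C_q\langle Fm^{q+1}\rangle$. For $q=0$, Cauchy–Schwarz then gives $\langle Fm\rangle\le C\langle F\rangle$. Induction and (3.2) prove the first claim.

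For the second claim, we may assume that $r$ is large and at most $L$. Let $\varphi$ be $1$-Lipschitz, equal to $1$ on $B(y,r/2)$, and zero outside $B(y,r)$. Put $\xi=\sum_j\varphi(x_j)^2$ and $G^2=Fe^{-\xi}$. Then $|\nabla G|^2\le C(1+\xi)G^2$.

By (3.1) and the second inequality of Lemma 3.2, we get $\langle G^2\xi\rangle\ge2c_1r^2\langle G^2\rangle$ for some $c_1>0$. Therefore
$$
c_1r^2\langle G^2\rangle\le\langle F\xi e^{-\xi}\mathbf 1_{\{\xi>c_1r^2\}}\rangle\le Ce^{-cr^2}\langle F\rangle .
$$
Finally, $G^2=F$ when $N_r(y)=0$. ∎

### 3.2. Counting encounters

Set $S=\langle\mathcal S\rangle$. Let $\mathcal N_R$ be the set of players in $I^+$ within distance $R$ of a player in $I^-$. For a set $B$, let
$$
\pi(B)=\big\langle\#\{(i,j)\in I^+\times I^-:x_i-x_j\in B\}\big\rangle .
$$

**Lemma 3.4.** *For all $R$ and $q$, and every ball $B\subset B(0,1)$,*
$$
\Big\langle\sum_{i\in\mathcal N_R}m(x_i)^q\,\mathcal K(x_i)\Big\rangle\le C_{R,q}\,S, \tag{3.3}
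$$
$$
\pi(B)\ge c_B\,S. \tag{3.4}
$$

*Proof. Step 1: the upper bound.* Let $n^\pm(y)$ count the players of $I^\pm$ in cell $y$. For $z\in\Lambda$,
$$
\#\{y\in\Lambda:n^+(y)n^-(y+z)>0\}\le C(1+|z|)\,\mathcal S. \tag{3.5}
$$
Indeed, take an optimal coloring. For each such $y$, either the two cells have different colors, or one of the players involved is miscolored. The first case occurs for at most $2|z|\operatorname{Per}(\sigma)$ cells.

Define
$$
h(z)=\sum_{y\in\Lambda}\langle m^+(y)m^-(y+z)\rangle,\qquad h_0(z)=\sum_{y\in\Lambda}\langle n^+(y)n^-(y+z)\rangle .
$$
Cauchy–Schwarz, (3.5) and Lemma 3.3 with $F=m^+(y)m^-(y+z)$ give
$$
h_0(z)^2\le C(1+|z|)\,S\,h(z).
$$
Directly from the definitions, $h(z)\le C\sum_{z'}e^{-|z-z'|/2}h_0(z')$. So $h^*=\max_zh(z)/(1+|z|)$ satisfies $h^*\le C\sqrt{Sh^*}$, and
$$
h(z)+h_0(z)\le C(1+|z|)S. \tag{3.6}
$$
Cell $y$ contains at most $C_Rm^+(y)m^-(y)$ members of $\mathcal N_R$. By Lemma 3.3, the left side of (3.3) is thus at most $C_{R,q}h(0)$. This proves (3.3).

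*Step 2: interfaces produce nearby pairs.* Color each cell $y$ by the sign of a player nearest to $y$. At most $C\sum_ym^+(y)m^-(y)$ players are then miscolored.

Suppose $y$ has a neighbor of the other color, and let $r$ be the integer part of the distance from $y$ to the nearest player. Then $N_r(y)=0$, and both groups meet $B(y,r+3)$. Apply the second estimate of Lemma 3.3 with $F=m^+(y')m^-(y'')$, for all lattice points $y',y''\in B(y,r+5)$. This gives
$$
S\le C\sum_{r\ge0}(1+r)^2e^{-cr^2}\sum_{|z|\le2r+10}h(z)\le C\sum_ze^{-|z|/2}h_0(z).
$$
By (3.6), the terms with $|z|$ above a large constant contribute at most $S/2$. Hence $\pi(B(0,C))\ge cS$.

*Step 3: moving one player.* Write $B=B(z^*,2\eta)$. Constants may now depend on $B$. By Step 2, there is $z'$ with $|z'|\le C$ and $\pi(B(z',\eta))\ge cS$.

Fix $i\in I^+$ and $j\in I^-$. Let $\chi=\chi(x_i-x_j)\in[0,1]$ be a smooth cutoff, equal to $1$ on $B(z',\eta)$ and supported in $B(z',2\eta)$. By symmetry and (3.3),
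$$
n^2\langle\chi^2\rangle\ge cS,\qquad n^2\langle|\nabla\chi|^2+\chi^2m(x_i)\rangle\le CS .
$$
Let $\zeta\in\mathbb R^{2N}$ shift only $x_i$, by $z^*-z'$. Put $\phi=\chi\Psi/\|\chi\Psi\|_2$ and $\phi_t=\phi(\cdot-t\zeta)$. For $t\in[0,1]$, this shift raises $U+Y$ by at most $Cm(x_i)$. So (3.1) gives $(\phi_t,(H'-E')\phi_t)\le C$.

We claim that
$$
(\phi_1,e^{-(H'-E')}\phi_0)\ge\exp\Big(-\tfrac12|\zeta|^2-\int_0^1(\phi_t,(H'-E')\phi_t)\,dt\Big)\ge c. \tag{3.7}
$$
By approximation in $H^1$, it suffices to prove the first inequality for smooth positive $\phi$. Let $\Xi$ be the stationary diffusion with drift $\alpha=\nabla\log\phi(\Xi)$ and law $\phi^2$. By the Feynman–Kac and Girsanov formulas, the left side equals
$$
\mathbb E\bigg[\frac{\phi(\Xi_1)}{\phi(\Xi_0)}\exp\Big(-\int_0^1(\alpha+\zeta)\cdot dW-\int_0^1\big(\tfrac12|\alpha+\zeta|^2+(U+Y)(\Xi_t+t\zeta)-E'\big)dt\Big)\bigg].
$$
Jensen's inequality, stationarity and $\mathbb E\alpha=0$ give (3.7).

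The semigroup $e^{-t(H'-E')}$ preserves positivity and fixes $\Psi$, and $\Psi\ge\chi\Psi$. Also, $\phi_1$ is supported on $\{x_i-x_j\in B\}$. Therefore
$$
\langle\mathbf 1_{\{x_i-x_j\in B\}}\rangle^{1/2}\ge(\phi_1,\Psi)\ge c\|\chi\Psi\|_2 .
$$
Squaring and multiplying by $n^2$ proves (3.4). ∎

### 3.3. Comparing two Hamiltonians

Define
$$
\tilde K(z)=K(z+3e_1)-K(z),\qquad Z=\sum_{i\in I^+,\,j\in I^-}\tilde K(x_i-x_j).
$$
The operator $H+Z$ is conjugate to $H$ by the translation of all players in $I^+$ by $3e_1$. Hence both
$$
D_0=(\Psi,(H-E_N)\Psi)\qquad\text{and}\qquad D_1=(\Psi,(H+Z-E_N)\Psi)
$$
are nonnegative.

Let $\omega$ be the periodization of $\exp(-2\sqrt{1+|z|^2})$. Then $\omega(z)\asymp e^{-2|z|}$, and each derivative of $\omega$ is bounded by a multiple of $\omega$.

**Lemma 3.5.** *We have $D_0+D_1\ge cS$.*

*Proof.* Define
$$
A(y)=\sum_{j\in I^-}\tilde K(y-x_j),\qquad\tilde m(y)=1+\sum_{j\in I^-}\omega(y-x_j),\qquad g=\nabla A/\tilde m,
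$$
and let $\mathcal G=\big\langle\sum_{i\in I^+}|\nabla A(x_i)|^2/\tilde m(x_i)\big\rangle$.

We first show that $\mathcal G\ge cS$. Note that $\nabla^2\tilde K(x_i-x_j)=-\partial_{x_j}\nabla A(x_i)$. Integrating by parts in $x_j$, and then using Cauchy–Schwarz and (3.3), we get
$$
\Big\langle\sum_{i,j}|\nabla^2\tilde K(x_i-x_j)|^2\Big\rangle\le C\Big\langle\sum_{|x_i-x_j|\le4}|\nabla A(x_i)|(1+|a_j|)\Big\rangle\le C\sqrt{\mathcal GS},
$$
where $i\in I^+$ and $j\in I^-$. On the unit ball, $\tilde K=-K$ is not affine. So the left side is at least $cS$ by (3.4), and $\mathcal G\ge cS$.

Next we deform $\Psi$ along $g$. The field $g$ and its first two $y$-derivatives are bounded by $C$. The $x_j$-derivatives of $g$ and $\nabla g$ are bounded by $C\omega(y-x_j)$. All of these vanish at $y=x_i$ unless $i\in\mathcal N_4$.

For $|\lambda|$ below a small constant $\lambda_0$, consider the map that sends $x_i$ to $x_i+\lambda g(x_i)$ for $i\in I^+$ and fixes the other players. It is a diffeomorphism of $\mathbb T^N$ with Jacobian $J=\prod_{i\in I^+}\det(I+\lambda\nabla g(x_i))$. Let $P_\lambda$ be the image of $\Psi^2$. Then $\int|\nabla\sqrt{P_\lambda}|^2=\langle|a^\lambda|^2\rangle$, where
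$$
\begin{aligned}
a_i^\lambda&=(I+\lambda\nabla g(x_i))^{-\top}\big(a_i-\tfrac12\nabla_i\log J\big),&&i\in I^+,\\
a_j^\lambda&=a_j-\tfrac12\nabla_j\log J-\lambda\sum_{i\in I^+}(\partial_{x_j}g(x_i))^\top a_i^\lambda,&&j\in I^-.
\end{aligned}
$$
The difference $a^\lambda-a$ and its first two $\lambda$-derivatives are bounded by $C(1+|a_i|)\mathbf 1_{\{i\in\mathcal N_4\}}$ in component $i$. In component $j$, they are bounded by $C\sum_{i\in\mathcal N_4}\omega(x_i-x_j)(1+|a_i|)$.

Since $m(x_j)\le e^{|x_i-x_j|}m(x_i)$, we have $\sum_j\omega(x_i-x_j)m(x_j)\le Cm(x_i)^2$. Cauchy–Schwarz now gives
$$
\big|\partial_\lambda^2|a^\lambda|^2\big|\le C\sum_{i\in\mathcal N_4}m(x_i)^2\,\mathcal K(x_i).
$$
The second $\lambda$-derivatives of $U$ and $Z$ along the deformation are bounded by $C\sum_{i\in\mathcal N_4}m(x_i)$.

Thus, by (3.3), the nonnegative functions
$$
F_0(\lambda)=\mathcal E(P_\lambda)-E_N,\qquad F_1(\lambda)=F_0(\lambda)+\int ZP_\lambda
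$$
have second derivatives bounded by $CS$. Moreover, $F_1'(0)-F_0'(0)=\mathcal G$. Hence
$$
0\le F_0(\lambda)+F_1(-\lambda)\le D_0+D_1-\lambda\mathcal G+C\lambda^2S .
$$
A sufficiently small fixed $\lambda>0$ proves the lemma. ∎

*Proof of Theorem 3.1.* Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $M\ge1$, set
$$
\eta_i=\sum_{l:\,s_l=s_i}\omega(x_l-x_i),\qquad\chi_i=\chi(\eta_i/M),
$$
$$
f_M=\frac1{2w}\sum_{i\in I^+,\,j\in I^-}\chi_i\chi_j\int_0^3K(x_i-x_j+re_1)\,dr .
$$
Each $\chi_i$ is invariant under translation of its own group. Therefore
$$
b\cdot\nabla f_M=Z_M:=\sum_{i\in I^+,\,j\in I^-}\chi_i\chi_j\tilde K(x_i-x_j).
$$

A cell contains at most $CM$ players with $\eta_i\le2M$. Also, $\sum_l|\nabla_l\chi_i|\le C$, and removing player $l\neq i$ changes $\chi_i$ by at most $C\omega(x_l-x_i)$. Hence removing a player changes $Z_M$ by at most $C_M$. Using (3.5), we also get
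$$
|f_M|\le C_MN,\qquad\max_l|\nabla_lf_M|\le C_M,\qquad\sum_l|\nabla_lf_M|\le C_M\mathcal S .
$$
In particular, $|\nabla f_M|^2\le C_M\mathcal S$.

Removing a player changes $\mathcal S$ by at most $1$. So for $\kappa_0\le1$ and $\lambda\le\frac12$ small in terms of $M$, the function $Y=\lambda(Z_M-\kappa_0\mathcal S)$ is a $\delta$-perturbation. In its ground state, (3.3) gives $\langle|Z-Z_M|\rangle\le CS/M$. By Lemma 3.5,
$$
E'-E_N\ge(1-\lambda)D_0+\lambda D_1-\lambda\Big(\frac CM+\kappa_0\Big)S\ge\lambda\Big(c-\frac CM-\kappa_0\Big)S,
$$
where $c$ and $C$ do not depend on $M,\kappa_0,\lambda$.

Choose $M$ large and $\kappa_0$ small, so that the right side is nonnegative. Then take $f=\lambda f_M$ and $\kappa=\lambda\kappa_0$, with $\lambda$ small enough that $|f|\le N$ and $|\nabla f|^2\le\kappa\mathcal S$. ∎

## 4. From the Potential Function to the Shape of the NE

This section bounds the interface size and the overlap in terms of $D$. We assume (H.1), (H.2) and $L\ge T\ge T_0$.

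Permute the initial positions uniformly at random within each group. This changes none of the quantities in Theorem 2.4. Let $P_t$ be the resulting density of the equilibrium state, which is smooth and positive for $t>0$. Put $a=\nabla\log\sqrt{P_t}$ and $v=-\nabla V-a$. The Fokker–Planck equation becomes
$$
\partial_tP+\operatorname{div}((b+v)P)=0. \tag{4.1}
$$
Write $\|v_t\|^2=\int|v|^2P_t$ and $\mathcal C_1=\frac12\mathbb E\int_0^1|\boldsymbol u_t-b|^2dt$.

**Lemma 4.1.** *There is a constant $C_0$ such that $\bar D=D+C_0\ge1$ and*
$$
\tfrac12\mathcal C_1+\int_1^T\big(\mathcal E(P_t)-E_N+\tfrac12\|v_t\|^2\big)dt\le N\bar D .
$$

*Proof.* Let $\operatorname{Ent}(t)=\int P_t\log P_t$. By (4.1),
$$
\int\big(\tfrac12|a+v|^2+U\big)P_t=\mathcal E(P_t)+\tfrac12\|v_t\|^2+\tfrac12\operatorname{Ent}'(t).
$$
We have $\operatorname{Ent}(T)\ge-N\log L^2$.

Let $P^0$ be the density at time $1$ under the control $\boldsymbol u=b$. By Girsanov's theorem, the entropy of $P_1$ relative to $P^0$ is at most $\mathcal C_1$. If $\gamma$ is the heat kernel on $\mathbb T$ at time $1$, then (H.2) gives
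$$
P^0(x)\le(n!)^{-2}\prod_i\sum_l\gamma(x_i-x_l^0-b_i)\le(C/L^2)^N .
$$
Hence $\operatorname{Ent}(1)\le\mathcal C_1-N\log L^2+CN$. Integrate the first identity over $[1,T]$, add the cost on $[0,1]$, and use $E_N\le CN$. ∎

**Proposition 4.2.** *We have $D\ge cT^{1/3}$, $\bar{\mathcal S}\le CD/T$, and (2.5). Moreover,*
$$
\Omega(\ell,z)\le C\big((\ell+|z|)\bar{\mathcal S}\big)^{1/2}. \tag{4.2}
$$

*Proof. Step 1: the interface.* By Theorem 3.1 and (4.1),
$$
\kappa\int\mathcal SP_t\le\mathcal E(P_t)-E_N+\frac d{dt}\int fP_t-\int v\cdot\nabla f\,P_t .
$$
The last term is at most $\frac12\|v_t\|^2+\frac\kappa2\int\mathcal SP_t$. Integrate over $[1,T]$, and use $\mathcal S\le N$ on $[0,1]$. Lemma 4.1 then gives $\bar{\mathcal S}\le C\bar D/T$.

*Step 2: small interfaces force small overlap.* Take an optimal coloring $\sigma$ and a vector $u$. The points $y$ with $\sigma(y-u)\ne\sigma(y)$ lie in at most $C(1+|u|)\mathcal S$ cells. By Cauchy–Schwarz and $\mathcal S\le Q$,
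$$
\#\{i:\sigma(x_i-u)\ne s_i\}\le C\big((1+|u|)Q\mathcal S\big)^{1/2}.
$$
Bound the minimum in $O_{\ell,z}$ by its first entry where $\sigma(y)=-1$, and by its second entry elsewhere. This yields
$$
O_{\ell,z}\le CN^{-1}\big((\ell+|z|)Q\mathcal S\big)^{1/2}.
$$
The control $\boldsymbol u=b$ and (2.1) show that $\min\Phi\le CNT$. So the time average of $\mathbb EQ(X_t)$ is at most $CN$, and (4.2) follows.

*Step 3: separation requires transport.* The overlap satisfies
$$
|O_{\ell,z}(x)-O_{\ell,z}(x')|\le\frac C{N\ell}\sum_i|x_i-x_i'|,\qquad O_{\ell,z}(x+bs)=O_{\ell,z+2wse_1}(x).
$$
For $t,t+s\in[1,T]$, equation (4.1) therefore gives
$$
\big|\mathbb EO_{\ell,z}(X_{t+s})-\mathbb EO_{\ell,z+2wse_1}(X_t)\big|\le\frac C{\ell\sqrt N}\Big|\int_t^{t+s}\|v_r\|\,dr\Big|. \tag{4.3}
$$
By (H.2), both $\nu_\ell^\pm$ are initially within $CN/\ell$ of the same constant in $L^1$. So $O_{\ell,z}(x^0)\ge1-C/\ell$ for every $z$. For $t\le1$,
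$$
\mathbb E\sum_i|X_{i,t}-X_{i,0}|\le CN+\sqrt{2N\mathcal C_1}.
$$
Combining these facts with (4.3) and Lemma 4.1, we obtain
$$
\mathbb EO_{\ell,z}(X_t)\ge1-C\sqrt{T\bar D}/\ell\qquad(0\le t\le T). \tag{4.4}
$$

Take $\ell=T^{2/3}$ and $z=0$ in (4.2) and (4.4). By Step 1, we get $1\le C(\bar D/T^{1/3})^{1/2}$. Thus, for large $T_0$, we have $\bar D\le2D$ and $D\ge cT^{1/3}$. This also proves the bound on $\bar{\mathcal S}$ and the lower bound in (2.5).

*Step 4: lanes are long.* Apply (4.3) with offset $z_2e_2$ and $s=z_1/(2w)$, and average over $t$. Lemma 4.1 gives
$$
\Omega(\ell,z)\le\Omega(\ell,z_2e_2)+\frac{C|z_1|}\ell\sqrt{\frac DT}+\frac{C(1+|z_1|)}T .
$$
Use (4.2) for the first term. If $\ell\le\sqrt{TD}$, the last term is absorbed into the right side of (2.5). If $\ell>\sqrt{TD}$, the upper bound in (2.5) is trivial, because $\ell D/T\ge c$. ∎

## 5. Construction of Near-Optimal Lanes

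This section bounds $D$ from above. We first build a low-energy crowd at rest on the half-size torus
$$
\mathbb M=(\mathbb R/L\mathbb Z)\times(\mathbb R/\tfrac L2\mathbb Z).
$$
We then interleave two copies of it in $\mathbb T$.

Fix a mollifier $\varrho=\chi^2$ of mass one, with $\chi$ smooth, radial and supported in the open unit ball. By Cauchy–Schwarz, $\sqrt{\mathbf 1_E*\varrho}$ is $C$-Lipschitz for every measurable set $E$.

### 5.1. A reference crowd

We use IMS localization [6] in the following form. Given a density $P$ of $k$ points, take a uniformly shifted grid of squares $C_\alpha$ of side $r\ge1$. On a torus, $r$ is to divide the period. Put $q_\alpha^2=\mathbf 1_{C_\alpha}*\varrho$, and give the points independent labels, point $i$ receiving $\alpha$ with probability $q_\alpha^2(x_i)$.

Conditionally on the grid and on all labels, let $P_\alpha$ be the density of the $k_\alpha$ points labeled $\alpha$. These points lie within distance $1$ of $C_\alpha$, and
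$$
\mathbb E\sum_\alpha\mathcal E(P_\alpha)\le\mathcal E(P)+Ck/r. \tag{5.1}
$$
To see this, expand the gradient of $\sqrt P\prod_iq_{\alpha_i}(x_i)$ and sum over the labels. The cross terms vanish because $\sum_\alpha q_\alpha^2=1$. The added energy is $\frac12\mathbb E\sum_{i,\alpha}|\nabla q_\alpha(x_i)|^2\le Ck/r$. Passing to the marginals can only lower the total energy, because $K\ge0$.

**Lemma 5.1.** *Let $0\le\mu\le\mu_0$ and let $\ell$ be large. There is a block $P$ in $R=[0,\ell]^2$, with all points at distance at least $1$ from $\partial R$, such that*
$$
\mathcal E(P)-\mu k+p(\mu)\ell^2\le C_{\mu_0}\ell,\qquad k+\mathcal E(P)\le C_{\mu_0}\ell^2. \tag{5.2}
$$
*If $\rho$ is regular and $\mu$ is as in Definition 2.3, then also*
$$
|k-\rho\ell^2|\le C\ell^{3/2},\qquad\mathbb E\,\mathcal W_2^2\Big(\sum_i\delta_{x_i},\ k\ell^{-2}\mathbf 1_R\,dy\Big)\le C\ell^3. \tag{5.3}
$$

*Proof.* Choose a block whose quotient in the definition of $p(\mu)$ is at least $\max\{0,p(\mu)-1/\ell\}$. By (2.3), its number of points per unit area is at most $C_{\mu_0}$. Tile a very large rectangle with independent copies, which do not interact.

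Apply (5.1) with $r=\ell-4$. The number of relevant squares is asymptotic to the area divided by $r^2$. So some piece satisfies $\mathcal E(P_\alpha)-\mu k_\alpha\le-p(\mu)r^2+C_{\mu_0}r$. Together with (2.3), this proves (5.2).

Now let $\rho$ be regular. Optimizing over $\mu'$ in Definition 2.3 shows that every block $(R',k',P')$ satisfies
$$
\mathcal E(P')-\mu k'+p(\mu)|R'|\ge c\,(k'-\rho|R'|)^2/|R'|. \tag{5.4}
$$
This gives the first bound in (5.3).

For the second, put $F=\varrho*\sum_i\delta_{x_i}-\rho\mathbf 1_R$, which is supported in $R$. Apply (5.1) to $P$ with $1\le r\le\ell$. There are $O(\ell^2/r^2)$ relevant pieces, and $P_\alpha$ is a block in a rectangle $R_\alpha$ of area $|C_\alpha\cap R|+O(r)$. By (5.2) and (5.4),
$$
\mathbb E\sum_\alpha(k_\alpha-\rho|R_\alpha|)^2\le C\ell^2r .
$$
Given the grid and the positions, the mean of $k_\alpha$ is $\int_{C_\alpha}F+\rho|C_\alpha\cap R|$. Jensen's inequality and averaging over the grid therefore give
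$$
\mathbb E\big\|F*r^{-2}\mathbf 1_{[0,r]^2}\big\|_2^2\le C\ell^2/r .
$$
Thus $\mathbb E\int_{|\xi|\le1/r}|\hat F|^2\le C\ell^2/r$. Also $\mathbb E\|F\|_2^2\le C\ell^2$ by (2.1). Summing over dyadic $r$, we find
$$
\mathbb E\int\frac{|\hat F(\xi)|^2}{|\xi|^2+\ell^{-2}}\,d\xi\le C\ell^3 .
$$

Every mean-zero $\varphi\in H^1(R)$ has an extension to the plane with $\int(|\nabla\varphi|^2+\ell^{-2}\varphi^2)\le C\int_R|\nabla\varphi|^2$. Hence $\nu=\varrho*\sum_i\delta_{x_i}$ and $\bar\nu=k/\ell^2$ satisfy $\mathbb E\|\nu-\bar\nu\|_{\dot H^{-1}(R)}^2\le C\ell^3$, where the norm is dual to $\|\nabla\varphi\|_{L^2(R)}$.

We conclude with the inequality $\mathcal W_2^2(\nu,\bar\nu)\le4\bar\nu^{-1}\|\nu-\bar\nu\|^2_{\dot H^{-1}(R)}$ from [21], and with $\mathcal W_2^2(\sum_i\delta_{x_i},\nu)\le k$. ∎

**Proposition 5.2.** *Let $L\ge T\ge T_0$. Set $(\ell,\beta)=(T^{1/2},2)$. If $\rho$ is regular, one may instead set $(\ell,\beta)=(T^{2/3},1)$. There is a smooth positive density $\Pi$ on $\mathbb M^n$, invariant under permutations, translations and the reflection $y_1\mapsto-y_1$, such that*
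$$
2\mathcal E(\Pi)\le E_N+CL^2/\ell,\qquad\mathbb E_\Pi\,\mathcal W_2^2\Big(\sum_i\delta_{x_i},\ \frac n{|\mathbb M|}dy\Big)\le CL^2\ell^\beta .
$$

*Proof.* Take $\mu$ with $\rho\in\partial p(\mu)$. Applying (5.1) with $r=L/2$ to the ground state of $H$ gives
$$
E_N\ge\mu N-4p(\mu)(L/2+3)^2-CL\ge\mathfrak eL^2-CL .
$$
So it suffices to obtain energy at most $\mathfrak e|\mathbb M|+CL^2/\ell$. Averaging over the symmetries and smoothing slightly preserve both estimates, so we may ignore the invariance and smoothness requirements.

For every $B\ge1$, the torus $\mathbb M$ can be divided into $B$ rectangles of equal area and bounded aspect ratio, with sides $\sqrt{|\mathbb M|/B}\,(1+O(B^{-1/2}))$. To do this, distribute the rectangles as evenly as possible over $\lceil\sqrt{B/2}\rceil$ rows, and make each row's height proportional to its number of rectangles.

It is enough to place all but $n''\le C\ell^2$ points, with the uniform measure of the corresponding mass as target. Indeed, the remaining points can be placed independently, with rescaled smooth densities, one in each rectangle of such a partition with $B=n''$. This adds at most $Cn''\le CL^2/\ell$ to the energy and at most $CL^2$ to the squared transport distance.

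*Regular densities.* Take the block $P$ of Lemma 5.1. Let $P_s$ be its dilation by $s=(s_1,s_2)\in[\frac12,2]^2$, which is again a block. The function
$$
g(s)=\mathcal E(P_s)-\mu k+p(\mu)s_1s_2\ell^2
$$
is nonnegative. By (2.1) and (5.2), $g(1,1)\le C\ell$ and $|\nabla^2g|\le C\ell^2$. These facts force $|\nabla g(1,1)|\le C\ell^{3/2}$. Hence $g(s)=O(\ell)$ whenever $s=(1,1)+O(\ell^{-1/2})$.

Divide $\mathbb M$ into $B=\lfloor n/k\rfloor$ rectangles as above. By (5.3) and $L\ge\ell^{3/2}$, their sides are $\ell(1+O(\ell^{-1/2}))$. Fill them with independent dilated copies of $P$. The total energy is at most $\mu n-p(\mu)|\mathbb M|+CB\ell$, and the mean squared transport distance is at most $CB\ell^3$. These are the required bounds.

*General densities.* Use a grid of $B=\lfloor L/\ell\rfloor\lfloor L/(2\ell)\rfloor$ equal rectangles. Since $L\ge\ell^2$, we have $B\ell^2=|\mathbb M|+O(L^2/\ell)$.

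Let $\epsilon(k)$ be the least energy of a $k$-point block in $[0,\ell]^2$. Besides (2.3), it satisfies $0\le\epsilon(k)\le C(k+k^2/\ell^2)$. So the lower convex envelope of $\epsilon$ has a supporting line at $n/B$, of slope $\mu'\in[0,C]$, which touches $\epsilon$ at integers
$$
k_1\le n/B<k_2\le C\ell^2 .
$$
By (5.2), its intercept is at most $-p(\mu')\ell^2+C\ell$.

Order the rectangles along a snake path. In each, place an optimal block with $k_2$ points if the running total after $j$ rectangles then stays at most $jn/B$. Otherwise place one with $k_1$ points. The running total stays within $C\ell^2$ of $jn/B$.

Monotone transport along the path moves mass by at most $C\ell$, which gives the transport bound. The energy is at most
$$
\mu'n-p(\mu')B\ell^2+CB\ell\le\mathfrak e|\mathbb M|+CL^2/\ell. \qquad∎
$$

### 5.2. A coarsening lane pattern

For each integer $k\ge0$ with $8^k\le T$, choose a rectangular lattice $\Lambda_k\supset L\mathbb Z^2$ with horizontal spacing in $[8^k,2\cdot8^k]$ and vertical spacing in $[4^k,2\cdot4^k]$. Define
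$$
G_k(t,y)=\max\Big\{\frac{y_2}2+2^{-k}|y_1-wt|,\ -\frac{y_2}2+2^{-k}|y_1+wt|\Big\},
$$
$$
d(t,y)=\min_k\min_{z\in\Lambda_k}G_k(t-8^k,y-z),\qquad\psi^\pm=\frac{y_2}2\mp d .
$$
The lanes of group $I^\pm$ will be the set $\{\partial_2\psi^\pm=1\}$. Write $\tau=1+t$.

**Lemma 5.3.** *For $0\le t\le T$, we have $0\le d\le C\tau^{2/3}$. Almost everywhere,*
$$
\partial_2\psi^\pm\in\{0,1\},\qquad\partial_2\psi^++\partial_2\psi^-=1,
$$
$$
|\partial_1\psi^\pm|\le C\tau^{-1/3},\qquad|(\partial_t\pm w\partial_1)\psi^\pm|\le C\tau^{-1/3}\partial_2\psi^\pm .
$$
*The set $\mathcal B_t$ of points $y\in\mathbb T$ for which $d(t,\cdot)$ is not affine on $B(y,2)$ has area at most $CL^2\tau^{-2/3}$.*

*Proof.* Choosing $8^k\le\max(t,1)<8^{k+1}$ and a nearby lattice point gives the upper bound on $d$. On the other hand,
$$
G_k(t,y)\ge\max\{|y_2|/2,\ 2^{-k}|y_1|,\ 2^{-k}w|t|\}.
$$
If $(k,z)$ attains the minimum defining $d(t,y)$, then $2^{-k}|t-8^k|\le C\tau^{2/3}$. This forces $8^k\asymp\tau$. It follows that $|y_1-z_1|\le C\tau$ and $|y_2-z_2|\le C\tau^{2/3}$.

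So at time $t$, at most $C$ pairs $(k,z)$ attain the minimum on or near a rectangle of size $\tau\times\tau^{2/3}$. There, $d$ is affine off at most $C$ lines, and the rectangle meets $\mathcal B_t$ in area at most $C\tau$. Covering $\mathbb T$ by such rectangles gives the area bound.

Where the first entry of $G_k$ is active, $\psi^+$ depends only on $y_1-wt$ and $\partial_2\psi^-=1$. Where the second is active, $\psi^-$ depends only on $y_1+wt$ and $\partial_2\psi^+=1$. Since $2^{-k}\asymp\tau^{-1/3}$, the derivative bounds follow. ∎

Let $\tilde\psi^\pm=\psi^\pm*\varrho$, with convolution in space only. Define
$$
\theta^\pm=\partial_2\tilde\psi^\pm,\qquad j^\pm=-(\partial_t\pm w\partial_1)\tilde\psi^\pm,\qquad\Gamma_t^\pm(y)=(y_1\mp wt,\ \tilde\psi^\pm(t,y)).
$$
Then $0\le\theta^\pm\le1$ and $|j^\pm|\le C\tau^{-1/3}\theta^\pm$. The map $\Gamma_t^\pm:\mathbb T\to\mathbb M$ is $C$-Lipschitz and sends $\theta^\pm dy$ to Lebesgue measure. Therefore
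$$
P_t^\pm(x)=\Pi(\Gamma_t^\pm x_1,\dots,\Gamma_t^\pm x_n)\prod_{i=1}^n\theta^\pm(t,x_i)
$$
are probability densities on $\mathbb T^n$.

From now on, let $P_t=P_t^+\otimes P_t^-$ and $a=\nabla\log\sqrt{P_t}$. For $i\in I^\pm$, put $v_i=(j^\pm/\theta^\pm)(t,x_i)\,e_2$, with $0/0=0$.

**Lemma 5.4.** *The pair $(P,v)$ solves (4.1), and $\mathcal E(P_0)\le CN$. For almost every $t\in[0,T]$,*
$$
\int\big(\tfrac12|a+v|^2+U\big)P_t\le2\mathcal E(\Pi)+CL^2\tau^{-2/3}.
$$

*Proof.* We treat the group $I^+$ and drop the superscript on $\theta,j,\Gamma$. The identities
$$
(\partial_t+w\partial_1)\theta+\partial_2j=0,\qquad\theta(\partial_t+w\partial_1)\Gamma+j\,\partial_2\Gamma=0
$$
give the continuity equation.

By translation invariance, $\Pi$ has constant intensity $\rho_1=n/|\mathbb M|$ and a pair intensity $\rho_2(z)$. Let
$$
\Theta=|\mathbb M|^{-1}\sum_i\int\nabla_i\sqrt\Pi\otimes\nabla_i\sqrt\Pi .
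$$
Since $\mathcal E(\Pi)\le CL^2$, we have $\operatorname{tr}\Theta\le C$ and $\int_{|z|\le R}\rho_2\le C_R$. A change of variables gives
$$
\begin{aligned}
\mathcal E(P_t^+)={}&\frac{\rho_1}2\int|\nabla\sqrt\theta|^2\\
&+\frac12\int\theta(y)\Big[\operatorname{tr}(\nabla\Gamma^\top\Theta\nabla\Gamma)+\int K(y-y')\rho_2(\Gamma y-\Gamma y')\theta(y')\,dy'\Big]dy .
\end{aligned}
$$
The cross term in the gradient vanishes because the intensity of $\Pi$ is constant.

The first integrand is bounded and vanishes off $\mathcal B_t$. The bracket is bounded everywhere, because $\Gamma$ is Lipschitz and sends $\theta\,dy'$ to Lebesgue measure. So $\mathcal B_t$ contributes at most $C|\mathcal B_t|$.

At a point $y\notin\mathcal B_t$ with $\theta(y)>0$, we have $\theta=1$ on $B(y,1)$. On this ball, $\nabla\Gamma$ is a constant shear $M_\gamma=\left(\begin{smallmatrix}1&0\\\gamma&1\end{smallmatrix}\right)$ with $|\gamma|\le\min(1,C\tau^{-1/3})$. Half the bracket then equals
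$$
\epsilon(\gamma)=\tfrac12\operatorname{tr}(M_\gamma^\top\Theta M_\gamma)+\tfrac12\int K(M_\gamma^{-1}z)\rho_2(z)\,dz .
$$
Reflection invariance makes $\epsilon$ even. Also $|\epsilon''|\le C$ on $[-1,1]$ and $\epsilon(0)=\mathcal E(\Pi)/|\mathbb M|$. Since $\int\theta=|\mathbb M|$, we obtain
$$
\mathcal E(P_t^+)\le\mathcal E(\Pi)+CL^2\tau^{-2/3}.
$$

The terms involving $v$ contribute, for this group,
$$
\frac{\rho_1}2\int\frac{j^2}\theta+\frac{\rho_1}2\int\partial_2\theta\,\frac j\theta\le CL^2\tau^{-2/3}.
$$
The same estimates hold for $I^-$. The interaction between the groups is
$$
\rho_1^2\iint K(y-y')\theta^+(y)\theta^-(y')\,dy\,dy'\le C|\mathcal B_t| .
$$
Adding these bounds proves the lemma. ∎

### 5.3. The upper bound and the proof of the main theorem

**Proposition 5.5.** *Suppose (H.1) and (H.2) hold and $L\ge T\ge T_0$. Then $D\le CT^{1/2}$. If $\rho$ is regular, then $D\le CT^{1/3}$.*

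*Proof.* Let $(P',v')$ be a weakly continuous solution of (4.1) on $[t_0,t_1]$, with $a'=\nabla\log\sqrt{P'}$ and $v'$ square integrable against $P'$. Testing against $V$ and using (2.2), we find
$$
\frac d{dt}\int VP'=\int\big((a'+v')\cdot\nabla V+\tfrac12|\nabla V|^2-U\big)P' .
$$
Consequently,
$$
\int V(t_0)P'_{t_0}-\int V(t_1)P'_{t_1}\le\int_{t_0}^{t_1}\!\!\int\big(\tfrac12|a'+v'|^2+U\big)P'. \tag{5.5}
$$

Take $\ell,\beta,\Pi$ from Proposition 5.2, and let $x'$ be a random configuration with density $P_0$. Then $\mathbb EQ(x')\le CN$. Relabel $x'$ within each group so that it is optimally matched to $x=x^0+b$ for the squared distance. This does not change the values of $V$.

Since $\tilde\psi^\pm(0,y)=y_2/2+O(1)$, Proposition 5.2 and (H.2) give
$$
\mathbb E|x'-x|^2\le CN\ell^\beta .
$$

Let $x^s$, $0\le s\le1$, be the geodesic from $x$ to $x'$. As in displacement interpolation [20], optimality controls the pair counts. In the periodic lift, any two matched pairs from one group satisfy $(x_i-x_l)\cdot(x_i'-x_l')\ge0$. Hence
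$$
|x_i^s-x_l^s|\ge\max\{(1-s)|x_i-x_l|,\ s|x_i'-x_l'|\}.
$$
The total pair count is bounded by a constant times the sum of the two groups' pair counts. Therefore $Q(x^s)\le C(Q(x)+Q(x'))$.

Set $t_*=\ell^{\beta/2}$ and use four stages.

1. On $[0,1]$, use the control $b$. By (2.1), this costs at most $CN$. It ends at a standard Gaussian centered at $x$.
2. On $[1,1+t_*]$, translate this Gaussian along $x^s$. Apply (5.5) for each $x'$ and average. By (2.1), the cost is at most $CN(t_*+\ell^\beta/t_*)$. This stage ends at $P_0$ convolved with a standard Gaussian.
3. On $[1+t_*,2+t_*]$, run the heat flow of $P_0$ backwards. Here $b+v'=a'$, and $\int|a'|^2P'\le2\mathcal E(P_0)$ by convexity. The cost is at most $CN$.
4. On $[2+t_*,T]$, follow the flow of Lemma 5.4 from its time $0$.

Since $V(T,\cdot)=0$, adding the stages gives
$$
V(0,x^0)\le CN\ell^{\beta/2}+2T\mathcal E(\Pi)+CNT^{1/3}.
$$
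By Proposition 5.2, $D\le C(\ell^{\beta/2}+T/\ell+T^{1/3})$. The two choices of $(\ell,\beta)$ give the two bounds. ∎

*Proof of Theorem 2.4.* Propositions 4.2 and 5.5 give all of (a) except the lower bound in (2.4). For that bound, take $\ell=C'\sqrt{TD}$, with $C'$ so large that (2.5) gives $\Omega(\ell,0)\ge\frac12$. This choice is admissible for large $T_0$, since $\ell\le CT^{3/4}\le L$. Then (4.2) yields $\bar{\mathcal S}\ge c/\ell$.

If $\rho$ is regular, Propositions 4.2 and 5.5 give $D\asymp T^{1/3}$. Substituting this into (2.4) and (2.5) proves (b). ∎
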